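# A SQUARE ROOT THRESHOLD FOR COMPUTING THE CONTROLLABLE PART OF A LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear control system with $n$ states, $m\le n$ inputs, and norm at most one lies within $\epsilon$ of a system whose controllable subspace has dimension $r$. We give a randomized polynomial-time algorithm that finds a complex perturbation of norm $O(n^4\epsilon^{1/2}\log^{1/4}(n/\epsilon))$ lowering this dimension to at most $r$ when $m=1$, and to at most $(1+2\log_2m)r$ in general. No gap or conditioning assumption is needed. The exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for a single input and even if the dimension may exceed $r$ by a constant factor.

**Key words.** distance to uncontrollability, Kalman decomposition, staircase algorithm, semidefinite relaxation, random feedback, NP-hardness

**AMS subject classifications.** 65F15, 93B05, 90C22, 68Q17

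## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$. The states that the system

$$\dot x=Ax+Bu \tag{1.1}$$

can reach from the origin form its controllable subspace, the smallest $A$-invariant subspace containing the range of $B$. We call its dimension the *order* and denote it by $\operatorname{ord}(A,B)$. A basis adapted to this subspace gives the Kalman decomposition [13] into controllable and uncontrollable parts.

Almost every perturbation raises the order to $n$. For inexact data, the relevant quantities are therefore

$$\tau_r(A,B)=\min\{\|[\Delta A\ \ \Delta B]\|:\operatorname{ord}(A+\Delta A,B+\Delta B)\le r\}, \tag{1.2}$$

where $\|\cdot\|$ is the 2-norm and the perturbations are complex. The case $r=n-1$ is Paige's distance to uncontrollability [20], for which Eising [6] proved

$$\tau_{n-1}(A,B)=\min_{z\in\mathbb C}\sigma_n([A-zI\ \ B]). \tag{1.3}$$

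Gu [10] estimated (1.3) in polynomial time using a test that returns either an upper or a lower bound. Burke, Lewis, and Overton [4] obtained arbitrary accuracy from this test. Gu, Mengi, Overton, Xia, and Zhu [12] reduced its cost, and Mitchell [18] developed an alternative based on interpolation. These methods decide whether one mode is nearly uncontrollable. They do not determine how many modes can be removed together.

Much less is known for general $r$. The staircase algorithm [20, 23] is backward stable, but it can miss a nearby system of low order [5]. Kressner, Mengi, Nakić, and Truhar [15] give, under qualification conditions, a singular value formula for the distance to a pencil with several eigenvalues. Applied to (1.2), it requires global optimization in $n-r$ complex variables. Iterative methods exist for related nearness problems [7, 19], and hardness is known for perturbations with prescribed structure [24]. We know of no published polynomial-time method that, for arbitrary data and $r$, guarantees a backward error $\operatorname{poly}(n)\tau_r^{\theta}$ with a fixed $\theta>0$.

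Here we construct a verification scheme that works for every $r$. Assume that $m\le n$, $\|[A\ B]\|\le1$, and $0<\epsilon\le1/2$. On rational data and in expected polynomial time, the scheme establishes one of

$$\tau_r(A,B)>\epsilon \tag{1.4}$$

and

$$\tau_R(A,B)\le Cn^4\epsilon^{1/2}\log^{1/4}(n/\epsilon),\qquad R\le(1+2\log_2m)r, \tag{1.5}$$

where $C$ is an absolute constant. In the second case it returns the perturbation. For a single input, $R=r$.

We also show that replacing $1/2$ by any larger exponent gives an NP-hard problem, already for $m=1$. Thus, for single-input systems and up to logarithmic terms, a Kalman decomposition of the right order can always be computed to half as many digits as the data have. No larger fraction can be guaranteed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 reviews the staircase algorithm and the connection with polynomial null vectors. Section 3 develops the scheme, and section 4 proves that its exponent is optimal. Section 5 discusses the remaining limitations.

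## 2. Staircase reduction and polynomial null vectors.

**2.1. Nearly invariant subspaces.** For a subspace $\mathcal H\subseteq\mathbb C^n$ with orthogonal projector $Q$, put

$$\operatorname{res}(\mathcal H)=\|(I-Q)[AQ\ \ B]\|.$$

The perturbation

$$[\Delta A\ \ \Delta B]=-(I-Q)[AQ\ \ B] \tag{2.1}$$

makes $\mathcal H$ invariant and places the range of the input matrix inside it. It therefore suffices to find a subspace with small dimension and small residual.

The staircase algorithm searches among Krylov subspaces, which can all be far from optimal. Let $S_k$ be the lower shift of size $k$. For $n>2r\ge2$ and $\epsilon=2^{-r}$, take

$$A=\tfrac12S_r\oplus S_{n-r},\qquad b=e_1+\epsilon e_{r+1}.$$

Deleting the small entry of $b$ shows that $\tau_r\le\epsilon$. However, the vectors $A^jb$, $0\le j<n-r$, are orthogonal, and each has at least $1/\sqrt5$ times the norm of its predecessor. These ratios are the subdiagonal entries of the staircase form. Every positive tolerance below $1/\sqrt5$ consequently gives order $n-r$.

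**2.2. Polynomial null vectors.** Put $q=n+m$ and $M(z)=[A-zI\ \ B]$. The relation between the order and the kernel of this pencil is classical; see Martin and Hermann [16]. We need only a dimension count.

LEMMA 2.1. *If $\tau_r(A,B)\le\epsilon$ and $d\ge0$, there is a space $\mathcal X$ of $\mathbb C^q$-valued polynomials of degree at most $d$ such that $\dim\mathcal X\ge m(d+1)-r$ and*

$$\|M(z)x(z)\|\le\epsilon\|x(z)\|\qquad(x\in\mathcal X,\ z\in\mathbb C).$$

*Proof.* Let $\widetilde M$ be the pencil of a minimizer in (1.2), and let its controllable subspace $\mathcal H$ have dimension $r'\le r$. Consider $x=(v,u)$, where $v$ is $\mathcal H$-valued of degree less than $d$ and $u$ is $\mathbb C^m$-valued of degree at most $d$. There are $r'd+m(d+1)$ coefficients, and $\widetilde Mx=0$ imposes at most $r'(d+1)$ equations. The solutions satisfy the inequality because $M-\widetilde M$ is a constant matrix of norm at most $\epsilon$. ∎

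## 3. New verification scheme.

The scheme has four steps. A convex problem produces Gaussian distributions on approximate polynomial null vectors. Samples from them span an approximate kernel of dimension $m$. Random feedback converts this kernel into approximate eigenvectors whose span nearly contains the range of $B$. Finally, we select a well-conditioned subset of these vectors. The square root is lost only in this last step.

Throughout this section, $1\le m\le n$, $\|[A\ B]\|\le1$, and $0<\epsilon\le1/2$. A complex number is called rational if its real and imaginary parts are rational. The input is rational, and "poly" denotes a polynomial in its binary length. Gaussian vectors are centered and circularly symmetric.

Set $L=\log(n/\epsilon)$, $\rho=72n^2$, and $\mathbb D=\{z:|z|\le\rho\}$. Define

$$d_l=\left\lfloor\frac{2r}{m-l}\right\rfloor\ \ (1\le l<m),\qquad d_m=r,\qquad h_l=m-\frac r{d_l+1},\qquad R=\sum_{l=1}^md_l.$$

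Since $1/i\le\log_2(1+1/i)$ for $i\ge1$, we have $R\le(1+2\log_2m)r$. If $R\ge n$, the zero perturbation establishes (1.5). We therefore assume $R<n$. Using $(m-l)(d_l+1)\ge2r+1$ for $l<m$, we obtain

$$h_l\ge h_l'+\frac1{2n},\qquad\text{where}\quad h_l'=\frac{m+l}2\ \ (l<m),\quad h_m'=m-1+\frac1{2n}. \tag{3.1}$$

**3.1. A convex feasibility problem.** For a Hermitian matrix $P$ of size $q(d+1)$, write

$$P(z)=Z(z)PZ(z)^*,\qquad Z(z)=[I\ \ zI\ \cdots\ z^dI].$$

If $P$ is the covariance of the coefficients of a random polynomial vector $x$, then $P(z)$ is the covariance of $x(z)$. We want this vector to be nearly annihilated by $M(z)$ and also to be spread over many directions.

LEMMA 3.1. *If $\tau_r(A,B)\le\epsilon$, then for each $l$ there is a matrix $P\succeq0$ of size $q(d_l+1)$ and trace one such that, for all $z\in\mathbb D$,*

$$\operatorname{tr}\big(M(z)P(z)M(z)^*\big)\le\epsilon^2\operatorname{tr}P(z),\qquad h_l\|P(z)\|\le\operatorname{tr}P(z). \tag{3.2}$$

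*Proof.* Take $\mathcal X$ from Lemma 2.1 with $d=d_l$, so that $\dim\mathcal X\ge h_l(d+1)>0$. Identify polynomials with their coefficient vectors. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices with trace one and range in $\mathcal X$. Every member of $\mathcal K$ satisfies the first inequality.

The function $f(P,z)=\operatorname{tr}P(z)-h_l\|P(z)\|$ is continuous, and it is concave and positively homogeneous in $P$. The minimax theorem [21] gives

$$\max_{P\in\mathcal K}\min_{z\in\mathbb D}f(P,z)=\inf_\nu\max_{P\in\mathcal K}\int f(P,z)\,d\nu(z),$$

where $\nu$ ranges over probability measures on $\mathbb D$. Since $f$ is bounded, we may restrict the infimum to measures with full support.

Fix such a measure. Let $x_1,x_2,\dots$ be an orthonormal basis of $\mathcal X$ in $L^2(\nu)$, and put $P_\nu=\sum_jx_jx_j^*$. Let $p_0,\dots,p_d$ be the scalar orthonormal polynomials for $\nu$, and put $k(z)=\sum_j|p_j(z)|^2$.

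For any orthonormal basis of all $\mathbb C^q$-valued polynomials of degree at most $d$, the sum of the matrices $x(z)x(z)^*$ equals $k(z)I$. Extending the $x_j$ to such a basis shows that $P_\nu(z)\preceq k(z)I$. Hence

$$\int f(P_\nu,z)\,d\nu\ge\dim\mathcal X-h_l(d+1)\ge0.$$

Dividing $P_\nu$ by its trace completes the proof. ∎

To solve (3.2) in finite precision, we add a small slack. Put

$$\vartheta=\frac{\epsilon^2}{\rho^2},\qquad\gamma=\frac{\epsilon^2}{(2n^2)^3}\left(\frac{\vartheta}{4\rho}\right)^{2n},$$

and require, for all $z\in\mathbb D$,

$$\operatorname{tr}\big(M(z)P(z)M(z)^*\big)\le\epsilon^2\operatorname{tr}P(z)+\gamma,\qquad h_lP(z)\preceq(\operatorname{tr}P(z)+\gamma)I. \tag{3.3}$$

LEMMA 3.2. *In deterministic polynomial time one can either establish (1.4) or find, for every $l$, a rational positive definite matrix $P_l$ of size $q(d_l+1)$ and trace one satisfying (3.3).*

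*Proof.* The expressions in (3.3) are Lipschitz in $P$, uniformly on $\mathbb D$, with constant $2^{\rm poly}$. Mixing the matrix from Lemma 3.1 with a small multiple of the identity therefore gives an explicit $\alpha=2^{-\rm poly}$ with the following property. If $\tau_r\le\epsilon$, then

$$\mathcal P_l=\{P:\operatorname{tr}P=1,\ P\succeq\alpha I,\ (3.3)\text{ holds}\}$$

contains a ball of radius $\alpha$ in the trace-one hyperplane.

Given a polynomial-time separation oracle, the ellipsoid method [9, Chapter 3] either finds a point of this bounded convex set or shows that its volume is smaller than that of such a ball. The latter outcome proves (1.4).

It remains to describe the oracle. The condition $P\succeq\alpha I$ is tested by rational elimination. Each condition in (3.3) has the form $H(z)\succeq0$, where $H$ is Hermitian and polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$. It fails exactly when some coefficient of $\det(\lambda I+H(z))$ is negative at an interior point of $\mathbb D$.

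These are strict polynomial inequalities in two real variables, with polynomial degree and coefficient length. Cylindrical decomposition [2, Chapter 11] decides them in polynomial time and supplies a rational solution $z$ if there is one. Elimination then gives a rational $w$ with $w^*H(z)w<0$. The inequality $w^*H(z)w\ge0$ is affine in $P$ and provides the separation. ∎

**3.2. Gaussian sampling.** From now on we use only (3.3), and do not assume $\tau_r\le\epsilon$. As in the randomized rounding of semidefinite programs [8], draw independent Gaussian polynomial vectors $x_l$ with coefficient covariances $P_l$. Put

$$X(z)=[x_1(z)\ \cdots\ x_m(z)],$$

and let $\Pi(z)$ be the orthogonal projector onto its range.

LEMMA 3.3. *Let $y$ be Gaussian with covariance $\Sigma\ne0$, and let $N$ be a matrix. If $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge g>1$, then*

$$\mathbb E\frac{\|Ny\|^2}{\|y\|^2}\le\frac{\mathbb E\|Ny\|^2}{g-1}. \tag{3.4}$$

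*For any nonzero covariance and any $T>0$,*

$$\mathbb E\frac{\|Ny\|^2}{\|y\|^2}\le\frac{\mathbb E\|Ny\|^2}{\operatorname{tr}\Sigma}\log(1+T)+\frac{\|N\|_F^2}T. \tag{3.5}$$

*Proof.* Let $(\lambda_i,w_i)$ be orthonormal eigenpairs of $\Sigma$, and write $\|y\|^{-2}=\int_0^\infty e^{-u\|y\|^2}du$. Cross terms vanish because the coordinates have independent uniform phases. Thus

$$\mathbb E\frac{\|Ny\|^2}{\|y\|^2}=\sum_i\|Nw_i\|^2\int_0^\infty\frac{\lambda_i}{1+u\lambda_i}\prod_j\frac1{1+u\lambda_j}\,du.$$

For (3.4), use $1+u\lambda_j\ge(1+u)^{\lambda_j}$. The integral is then at most $\lambda_i/(g-1)$.

For (3.5), scale so that $\operatorname{tr}\Sigma=1$. Then $\prod_j(1+u\lambda_j)\ge1+u$. The integrand is at most $\lambda_i/(1+u)$ on $[0,T]$ and at most $u^{-2}$ afterwards. ∎

LEMMA 3.4. *There is an explicit rational $\beta=O(n^3\epsilon L^{1/2})$ such that*

$$\mathbb E\int\|M(z)\Pi(z)\|_F^2\,d\mu(z)\le\beta^2$$

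*when $\mu$ is normalized area on $\mathbb D$ or normalized arc length on $\partial\mathbb D$.*

*Proof.* We first show that the slack is negligible outside a small set. Let $D=q(d_l+1)\le2n^2$. The largest eigenvalue of $P_l$ is at least $1/D$. Its eigenvector supplies a scalar polynomial $p_l$ of degree at most $d_l$, with some coefficient of modulus at least $1/D$, such that $\operatorname{tr}P_l(z)\ge|p_l(z)|^2$.

Write $p_l(z)=c\prod_j(z-\zeta_j)$. Vieta's formulas give $|c|\prod_j\max(1,|\zeta_j|)\ge2^{-d_l}/D$. If $z\in\mathbb D$ and $|z-\zeta_j|\ge\vartheta$, then

$$|z-\zeta_j|\ge\frac{\vartheta}{2\rho}\max(1,|\zeta_j|).$$

Consequently, outside a union of at most $R$ disks of radius $\vartheta$,

$$\gamma\le\frac{\epsilon^2}{2n^2}\operatorname{tr}P_l(z)\qquad(1\le l\le m). \tag{3.6}$$

These disks have total $\mu$-measure at most $n\vartheta$. The integrand is at most $m(1+\rho)^2$, so they contribute $O(n^2\epsilon^2)$.

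Now fix $z$ satisfying (3.6), and omit it from the notation. Rescaling the columns of $X$ does not change $\Pi$. We may thus give column $l$ the covariance $\Sigma_l=h_l'P_l(z)/\operatorname{tr}P_l(z)$. By (3.1), (3.3), and (3.6),

$$\Sigma_l\preceq I,\qquad\operatorname{tr}\Sigma_l=h_l',\qquad\operatorname{tr}(M\Sigma_lM^*)\le2m\epsilon^2.$$

Let $\Pi_l$ project onto the span of the first $l$ columns, with $\Pi_0=0$. Define

$$\Phi_l=2m\epsilon^2+\|M\Pi_l\|_F^2,\qquad y_l=(I-\Pi_{l-1})x_l.$$

Then $\Phi_l=\Phi_{l-1}+\|My_l\|^2/\|y_l\|^2$. Conditional on the preceding columns, $y_l$ is Gaussian with covariance at most $I$ and trace at least $h_l'-l+1$. Under the same conditioning,

$$\mathbb E\|My_l\|^2\le2\mathbb E\|Mx_l\|^2+2\mathbb E\|M\Pi_{l-1}x_l\|^2\le2\Phi_{l-1}.$$

For $l<m$, apply (3.4) with $g-1=(m-l)/2$. This yields

$$\mathbb E\Phi_{m-1}\le2m\epsilon^2\prod_{i=1}^{m-1}\left(1+\frac4i\right)\le2m^5\epsilon^2.$$

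For the last column the trace is at least $1/(2n)$. Apply (3.5) with $T=n(1+\rho)^2/\epsilon^2$ to obtain

$$\mathbb E\Phi_m\le\big(1+4n\log(1+T)\big)\mathbb E\Phi_{m-1}+\epsilon^2=O(n^6\epsilon^2L).\qquad∎$$

**3.3. Random feedback.** Let $K=[K_1\ K_2]\in\mathbb C^{m\times(n+m)}$ have independent standard complex Gaussian entries, independent of $X$. Here $K_2$ is square. Define

$$G=X(KX)^{-1}=\begin{pmatrix}G_1\\G_2\end{pmatrix},\qquad\widehat B=BK_2^{-1},\qquad F=A-\widehat BK_1.$$

Since $KG=I$,

$$M(z)G(z)=(F-zI)G_1(z)+\widehat B. \tag{3.7}$$

We show that the residues of $G_1$ give approximate eigenvectors of $F$. The method of bounding residues by areas of superlevel sets is adapted from Banks, Kulkarni, Mukherjee, and Srivastava [1].

Fix a rational $a$ between $4\sqrt n\rho\beta$ and twice that number. Thus $a=O(n^{11/2}\epsilon L^{1/2})$.

LEMMA 3.5. *With probability at least $4/5$, the following statements hold. The polynomial $\det KX$ has degree $R$ and simple zeros, $\|K\|_F\le7n$, and $\|K_2^{-1}\|_F\le5n$. The residues of $G_1$ at the zeros $s_1,\dots,s_k$ with $|s_i|<\rho$ have the form $v_ib_i^*$, where $\|b_i\|=1$ and*

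$$\sum_{i=1}^k\|(F-s_iI)v_i\|^2\le a^2,\qquad\Big\|\widehat B-\sum_{i=1}^kv_ib_i^*\Big\|_F\le a. \tag{3.8}$$

*Proof.* The joint distribution of $X$ and $K$ has a density. The coefficient of $z^R$ in $\det KX$ and its discriminant are nonzero polynomials in the random data, as a diagonal choice of $KX$ shows. The degree and simplicity assertions therefore hold almost surely. At a simple zero the residue has rank at most one.

For an $m\times m$ standard Gaussian matrix $\Gamma$ and a fixed $N$ with $m$ columns, we have

$$\mathbb P(\|N\Gamma^{-1}\|_F>u)\le m\|N\|_F^2/u^2. \tag{3.9}$$

Indeed, by unitary invariance the squared norm is distributed as $\sum_i\sigma_i(N)^2/\xi_i$. Here $\xi_i$ is the squared distance from column $i$ of $\Gamma$ to the span of the others, and is exponential with mean one. A union bound gives (3.9).

By (3.9) and Markov's inequality, the two bounds on $K$ fail with total probability at most $1/25+2/49$. When they hold, $\|F\|\le1+35n^2\le\rho/2$.

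Condition on $X$. Except at finitely many $z$, the range of $X(z)$ has an orthonormal basis $U$ with $m$ columns. Then $G(z)=U(KU)^{-1}$, and $KU$ is standard Gaussian. Hence

$$\mathbb P_K(\|M(z)G(z)\|_F>u)\le m\|M(z)\Pi(z)\|_F^2/u^2. \tag{3.10}$$

By (3.7), the residue of $MG$ at $s_i$ is $(F-s_iI)v_ib_i^*$. Expansion at these poles gives

$$\pi\sum_i\|(F-s_iI)v_i\|^2\le\liminf_{u\to\infty}u^2\operatorname{area}\{z\in\mathbb D:\|M(z)G(z)\|_F>u\}.$$

Fatou's lemma, (3.10), and Lemma 3.4 bound the expectation of the sum by $m\rho^2\beta^2$. The first inequality in (3.8) thus fails with probability at most $1/16$.

Integrating (3.10) over $u$ gives $\mathbb E_K\|MG\|_F\le2\sqrt m\|M\Pi\|_F$. The mean of $\|MG\|_F$ on $\partial\mathbb D$ therefore has expectation at most $2\sqrt m\beta$. It exceeds $a/2$ with probability at most $1/\rho\le1/72$.

Outside the exceptional events, (3.7) shows that $G_1$ has no pole on the circle and that

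$$\widehat B-\sum_iv_ib_i^*=\frac1{2\pi \mathrm i}\oint_{\partial\mathbb D}(zI-F)^{-1}M(z)G(z)\,dz.$$

The resolvent has norm at most $2/\rho$ there, which proves the second inequality. The failure probabilities sum to less than $1/5$. ∎

**3.4. Selecting the subspace.** The span of all the $v_i$ may have a large residual, because these vectors can be nearly dependent. We choose a subset by increasing a volume, in the spirit of the strong rank-revealing QR factorization of Gu and Eisenstat [11].

Fix $\eta>0$ and start with $\mathcal T=\emptyset$. Perform either of the following moves for as long as one is available.

- Add an index $i$ if $v_i$ has distance greater than $2\eta$ from the span of the selected vectors.
- Delete an index $i$ if $v_i$ has distance less than $\eta/2$ from the span of the other selected vectors.

LEMMA 3.6. *For rational $v_i$ and $\eta$, this procedure terminates in polynomial time. Suppose that $k\le n$, $\|K\|\le7n$, $\|b_i\|=1$, and (3.8) holds with $2a$ in place of $a$. Then $\mathcal H=\operatorname{span}\{v_i:i\in\mathcal T\}$ satisfies*

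$$\operatorname{res}(\mathcal H)\le\frac{4a\sqrt n}{\eta}+14n(a+n\eta). \tag{3.11}$$

*Proof.* Let $W$ have the selected vectors as columns. They remain independent, and each move more than doubles $\det(W^*W)^{1/2}/\eta^{|\mathcal T|}$. This quantity starts at one and never exceeds $(1+\max_i\|v_i\|/\eta)^n$. This proves termination in polynomial time.

At termination, each row of $W^+$ has norm at most $2/\eta$. Let $Q=WW^+$ and $S=\operatorname{diag}(s_i:i\in\mathcal T)$. Then

$$\|(I-Q)FQ\|=\|(I-Q)(FW-WS)W^+\|\le4a\sqrt n/\eta.$$

Every $v_i$ lies within $2\eta$ of $\mathcal H$, so $\|(I-Q)\widehat B\|\le2a+2n\eta$. The result follows from

$$[AQ\ \ B]=[FQ\ \ 0]+\widehat B[K_1Q\ \ K_2].\qquad∎$$

Choose a rational $\eta$ within a factor of two of $a^{1/2}n^{-3/4}$. If $a\le1$, the bound (3.11) is $O(n^{5/4}a^{1/2})$. If $a>1$, this bound on the residual is automatic, since $\operatorname{res}(\mathcal H)\le1$. In both cases,

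$$\operatorname{res}(\mathcal H)\le\delta,\qquad\delta=O(n^4\epsilon^{1/2}L^{1/4}), \tag{3.12}$$

for an explicit rational $\delta$.

**3.5. The algorithm.** We now combine the four steps.

---

**Algorithm 1** Verification for a prescribed order

**Call:** `Verify_Order`$(A,B,r,\epsilon)$.
**Input:** Rational $A,B,\epsilon$ with $m\le n$, $\|[A\ B]\|\le1$, $0<\epsilon\le1/2$, and an integer $0\le r\le n$.
**Output:** Inequality (1.4), or a perturbation establishing (1.5).

1. If $R\ge n$, return the zero perturbation.
2. Apply Lemma 3.2. If it establishes (1.4), return that inequality.
3. **repeat**
   - Draw rational approximations to the Gaussian $X$ and $K$.
   - Start a new trial if $K_2$ is singular or $\det KX$ does not have $R$ simple zeros.
   - Approximate the vectors $v_i$ to accuracy $a/(2\rho n)$.
   - Select $\mathcal H$ as in section 3.4.

   **until** $\operatorname{res}(\mathcal H)\le\delta$.
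4. Return the perturbation (2.1).

---

THEOREM 3.7. *Algorithm 1 uses an expected number of bit operations polynomial in the input length. Its answer is always correct: either $\tau_r(A,B)>\epsilon$, or the returned perturbation satisfies*

$$\operatorname{ord}(A+\Delta A,B+\Delta B)\le(1+2\log_2m)r,\qquad\|[\Delta A\ \ \Delta B]\|\le Cn^4\epsilon^{1/2}\log^{1/4}(n/\epsilon).$$

*In particular, it returns such a perturbation whenever $\tau_r(A,B)\le\epsilon$.*

*Proof.* Correctness follows from Lemma 3.2, the stopping test, and $\dim\mathcal H\le R$. The stopping test is an exact semidefiniteness test on a rational matrix. It remains to implement a trial in polynomial time with constant success probability.

Rational $LDL^*$ factorizations of the $P_l$ express the random data in terms of polynomially many independent real Gaussians. We discretize them by a standard semialgebraic argument; compare [14]. Adjoin the zeros, the factors $v_i,b_i$, and $K_2^{-1}$ as variables. The event in Lemma 3.5 is then the projection of a set described by polynomially many equations and inequalities, of polynomial degree, in polynomially many variables.

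Such a set has at most $2^{\rm poly}$ connected components [2, Chapter 7], and the same bound holds when some variables are fixed. The event therefore meets every line parallel to a coordinate axis in at most $2^{\rm poly}$ intervals. Replace the Gaussians, one at a time, by rational random variables whose distribution functions are uniformly within a sufficiently small $2^{-\rm poly}$ of the original ones. These variables can be sampled in polynomial time, and the event retains probability at least $1/2$.

For the rational sample, $\det KX$ and the numerator of $G$ have polynomial degree and coefficient length. Isolating the zeros, comparing their moduli with $\rho$, and approximating the residues take polynomial time [2]. The vectors $v_i$ are needed only up to unit scalar factors, which can be absorbed in $b_i$.

On the event of Lemma 3.5 we have $\|F-s_iI\|\le3\rho/2$. The stated accuracy therefore preserves (3.8) with $2a$ in place of $a$. By Lemma 3.6 and (3.12), the trial succeeds. The expected number of trials is at most two. ∎

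## 4. Optimality of the exponent.

For a nonzero subspace $\mathcal Z\subseteq\mathbb C^N$, let $\operatorname{sp}(\mathcal Z)$ be the smallest number of nonzero entries in a nonzero vector of $\mathcal Z$. We consider subspaces with a real rational basis. Taking real or imaginary parts shows that this number is the same over $\mathbb R$ and $\mathbb C$.

THEOREM 4.1 (see [17, 22] for (i) and [3, Theorem 1.1] for (ii)). *Let such a subspace $\mathcal Z$ and a positive integer $s$ be given.*

(i) *Deciding whether $\operatorname{sp}(\mathcal Z)\le s$ is NP-hard.*

(ii) *For every fixed $g>1$, distinguishing $\operatorname{sp}(\mathcal Z)\le s$ from $\operatorname{sp}(\mathcal Z)\ge gs$ is NP-hard under randomized reductions.*

**4.1. Encoding a sparse vector.** Fix an integer $J\ge1$, and put $p=J(s+1)$ and $n=Np$. Choose a coordinate $k_0$ on which $\mathcal Z$ does not vanish identically, and compute a real rational $y_0\in\mathcal Z$ with $(y_0)_{k_0}=1$. Let $\mathbf1\in\mathbb C^p$ be the vector of ones. Define

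$$\Lambda=\operatorname{diag}(1,\dots,n),\qquad x_0=y_0\otimes\mathbf1,\qquad\mathcal D=\{y\otimes\mathbf1:y\in\mathcal Z,\ y_{k_0}=0\}.$$

Consider the decreasing sequence of subspaces

$$\mathcal D_0=\mathbb C^n,\qquad\mathcal D_j=\sum_{i=0}^{J-j}\Lambda^i\mathcal D\ \ (1\le j\le J),\qquad\mathcal D_{J+1}=\{0\}.$$

Let $Q_j$ be the orthogonal projector onto $\mathcal D_j\ominus\mathcal D_{j+1}$, and put $\mathcal Y=\mathbb Cx_0+\mathcal D_1$. Every vector in $\mathcal D_1$ vanishes on block $k_0$, so $Q_0x_0\ne0$.

All these objects have rational descriptions of polynomial length. Cramer's rule therefore gives a computable $\kappa=2^{-\rm poly}<1$ with the following properties.

(a) $\|x_0\|\le1/\kappa$ and $\|Q_0x_0\|\ge\kappa$.

(b) Every independent set of columns of the orthogonal projector onto $\mathcal Y^\perp$ has smallest singular value at least $\kappa$.

(c) If $x_0+\mathcal D$ contains a vector supported in a given set, it contains such a vector $x_0+w$ with $\|w\|\le1/\kappa$.

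For a rational $t$ with $0<t\le\kappa^2/(32n^3)$, set

$$V=\sum_{j=0}^Jt^jQ_j,\qquad A=\frac{t}{2n^2}V\Lambda V^{-1},\qquad b=t^{J+1}Vx_0. \tag{4.1}$$

Since $\Lambda\mathcal D_j\subseteq\mathcal D_{j-1}$ for $j\ge1$, the block $Q_i\Lambda Q_j$ vanishes when $i<j-1$. In $tV\Lambda V^{-1}$, each remaining block is multiplied by $t^{1+i-j}\le1$. Thus $\|A\|\le\|\Lambda\|_F/(2n^2)\le1/2$. Also $\|b\|\le1/2$, so $\|[A\ b]\|\le1$.

LEMMA 4.2. *For the system (4.1):*

(i) *If some $y\in\mathcal Z$ has at most $s$ nonzero entries and $y_{k_0}\ne0$, then $\tau_{ps}(A,b)\le t^{2J}$.*

(ii) *If $r'<(p-J+1)\operatorname{sp}(\mathcal Z)$, then $\tau_{r'}(A,b)>t^{J+2}$.*

*Proof.* For (i), scale $y$ so that $y_{k_0}=1$. Then $y\otimes\mathbf1\in x_0+\mathcal D$. By (c), there is a $w\in\mathcal D$ with $\|w\|\le1/\kappa$ such that $x_0+w$ has at most $ps$ nonzero entries. The vector $b+t^{J+1}Vw$ lies in the span of at most $ps$ eigenvectors of $A$. Since $Vw=t^Jw$, the perturbation has norm at most $t^{2J+1}/\kappa\le t^{2J}$.

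For (ii), note that every vector in $\mathcal Y$ has the form

$$\sum_{j=0}^{J-1}\Lambda^j(y^{(j)}\otimes\mathbf1),\qquad y^{(j)}\in\mathcal Z.$$

Its $k$th block consists of the values of $\sum_jy_k^{(j)}\lambda^j$ at $p$ distinct points. If the vector is nonzero, at least $\operatorname{sp}(\mathcal Z)$ of these polynomials are nonzero. Each of them has at least $p-J+1$ nonzero values. Thus $\mathcal Y$ contains no nonzero vector with at most $r'$ nonzero entries. By (b),

$$\operatorname{dist}(\tilde x,\mathcal Y)\ge\kappa\|\tilde x\| \tag{4.2}$$

whenever $\tilde x$ has at most $r'$ nonzero entries.

Suppose that a perturbation $[\Delta A\ \Delta b]$ of norm at most $t^{J+2}$ lowers the order to at most $r'$. Undoing the similarity and scaling in (4.1) gives $\operatorname{ord}(\Lambda+E,x)\le r'$, where

$$E=\frac{2n^2}{t}V^{-1}\Delta A\,V,\qquad x=x_0+t^{-J-1}V^{-1}\Delta b.$$

We have $\|E\|\le2n^2t<1/4$ and $\|Q_0(x-x_0)\|\le t$. Since $\ker Q_0=\mathcal D_1$, it follows that

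$$\operatorname{dist}(x,\mathcal Y)\le t,\qquad\|x\|\ge\kappa/2. \tag{4.3}$$

On each circle $|\lambda-i|=1/2$, $1\le i\le n$, the resolvents of $\Lambda$ and $\Lambda+E$ have norms at most $2$ and $4$. The circle therefore encloses one simple eigenvalue of $\Lambda+E$, whose spectral projector is within $4\|E\|$ of $e_ie_i^*$.

The vector $x$ lies in the span of at most $r'$ of the corresponding eigenvectors. Let $\tilde x$ retain only the coordinates of $x$ with those indices. Then $\|x-\tilde x\|\le8n^3t\|x\|$. Combining this with (4.2) and (4.3) yields

$$\kappa(1-8n^3t)\le(2/\kappa+8n^3)t.$$

The left side is at least $3\kappa/4$, while the right side is less than $\kappa/2$. This is a contradiction. ∎

**4.2. The threshold.** The ratio of the two exponents in Lemma 4.2 tends to $1/2$ as $J$ increases.

THEOREM 4.3. *Fix $\theta>1/2$ and a positive integer $c$. Consider real rational single-input systems with $\|[A\ b]\|\le1$, given together with $r$ and a rational $\epsilon\in(0,1/2]$.*

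(i) *It is NP-hard, under Turing reductions, to distinguish*

$$\tau_r(A,b)\le\epsilon\qquad\text{from}\qquad\tau_r(A,b)>cn^c\epsilon^\theta.$$

(ii) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes*

$$\tau_r(A,b)\le\epsilon\qquad\text{from}\qquad\tau_{cr}(A,b)>cn^c\epsilon^\theta.$$

*Proof.* Choose $J$ with $2J\theta\ge J+3$. Given $(\mathcal Z,s)$, construct (4.1) for each admissible $k_0$. Take $t$ of polynomial length, subject also to $t\le1/(cn^c)$. Set $r=ps$ and $\epsilon=t^{2J}$. Then $cn^c\epsilon^\theta\le t^{J+2}$.

If $\operatorname{sp}(\mathcal Z)\le s$, Lemma 4.2(i) gives $\tau_r\le\epsilon$ for at least one of these systems. If $\operatorname{sp}(\mathcal Z)\ge s+1$, then

$$r=ps<(p-J+1)(s+1),$$

so Lemma 4.2(ii) gives $\tau_r>cn^c\epsilon^\theta$ for all of them. At most $N$ queries therefore decide the problem in Theorem 4.1(i).

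For (ii), use Theorem 4.1(ii) with $g=3c$. Since $p-J+1\ge p/2$, the condition $\operatorname{sp}(\mathcal Z)\ge3cs$ allows $r'=cr$ in Lemma 4.2(ii). The same reduction applies. ∎

The norm and the order of a proposed rational perturbed system can be checked in polynomial time. An algorithm improving the exponent in Theorem 3.7 would therefore solve these distinguishing problems.

## 5. Concluding remarks.

The two ends of the sequence (1.2) are tractable: $\tau_0=\|B\|$, and $\tau_{n-1}$ can be computed to any accuracy. Theorems 3.7 and 4.3 identify $1/2$ as the critical exponent when $r$ is arbitrary.

**5.1. Several inputs.** For $m\ge2$, we have not proved that order exactly $r$ can be attained with exponent $1/2$. Our bound says nothing when $(1+2\log_2m)r\ge n$. Whether this factor can be removed without lowering the exponent remains open.

**5.2. Precision and cost.** Algorithm 1 is a complexity result. It uses the ellipsoid method and extended precision, and we have neither implemented it nor optimized the factor $n^4$. Its perturbation may be complex even for real data. The hard instances use tolerances with polynomially many digits, so Theorem 4.3 does not address tolerances restricted to inverse powers of $n$.
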